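# Optimal Resolvability Exponents at All Rates for Low-Power and Covert Communication Over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert code must keep its power low, and it must contain enough codewords for its output to resemble noise. The second requirement, channel resolvability, determines the secret-key length and is usually met by random coding. We show that on the additive white Gaussian noise (AWGN) channel at vanishing signal-to-noise ratio, no codebook has a better resolvability exponent than a random one. Let the mutual information $I$ over $n$ channel uses satisfy $\log n\ll I\ll n$, and allow $e^{rI}$ codewords for any fixed $r>1$. The least Kullback–Leibler (KL) divergence from the Gaussian target has exponent $(r-1)^2/4$ for $r\le3$ and $r-2$ for $r\ge3$, in units of $I$. The least total variation distance has exponent $(\sqrt r-1)^2$ for $r\le4$ and $(r-2)/2$ for $r\ge4$. For deterministic encoders, we deduce the first-order minimum key length when the covertness level is exponentially small in the message length and the block is long enough to hide the signal energy. We also prove a non-asymptotic comparison: at every false-alarm probability, any $N$ codewords of energy at least $E$ are at least as detectable as the $2N$ biorthogonal signals of energy $E$.

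## I. Introduction

In covert communication, a transmitter, Alice, sends a message to a receiver, Bob, while an adversary, Willie, tries to decide whether she is transmitting. Over AWGN channels and typical discrete memoryless channels (DMCs), the message length can grow only as the square root of the blocklength [1]–[3].

The throughput is now understood in considerable detail. Second-order expansions are known for binary-input DMCs [4], [5] and for multi-antenna Gaussian channels [6]. The first-order tradeoff between message and key is known for DMCs [2], [7]. For the AWGN channel, Yu, Ying, Wei and Zhang [8] split the divergence of a random code into a nominal power cost, a finite-codebook resolvability penalty and a truncation term. They obtain sufficient key lengths, and they list necessary key requirements as an open direction.

This paper asks how small the resolvability penalty can be when the codebook is chosen freely. The penalty can be made to vanish once the rate exceeds the mutual information [9], [10], and random coding makes it vanish exponentially [11]. The exact exponents of *random* codebooks are known for DMCs, both in KL divergence [12], [13] and in total variation [14]. The associated hypothesis test is studied in [15]. These results do not limit a well-designed codebook. Indeed, He, Pradhan and Winter [16] show that deterministic constructions can beat random coding on discrete channels at high rates.

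Two natural converse arguments fall short. Willie can test whether some codeword has a large correlation with his observation, but the union bound for this test misses the KL exponent above a critical rate. Alternatively, a second-moment calculation bounds the $\chi^2$-divergence from below. However, a large $\chi^2$-divergence may come from very rare events, so it does not force a large KL divergence.

We close this gap at vanishing signal-to-noise ratio (SNR), which includes the square-root regime. The contributions are the following.

1. *Exponents at all rates.* When the mutual information $I$ satisfies $\log n\ll I\ll n$, we determine the optimal KL and total variation exponents at every fixed ratio $r>1$ of rate to mutual information. The optimum is over all codebooks, with arbitrary energies and probabilities.

2. *Secret-key requirements.* For deterministic encoders under maximal error probability, with message length $m\to\infty$ and $m=o(n)$, we bound the power cost and the resolvability penalty separately. One sequence of codes attains both bounds. This gives the first-order minimum key for covertness levels $e^{-\lambda m}$, $\lambda>0$, provided the power cost fits strictly within the budget.

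3. *A non-asymptotic comparison.* Placing the signals in orthogonal subspaces and giving them a random sign never helps Willie. Hence, when enough dimensions are available, biorthogonal signaling is the least detectable scheme of a given codeword energy, up to one bit of codebook size.

The first result parallels a classical fact in channel coding: the reliability function of the infinite-bandwidth Gaussian channel is known at all rates [17]. We know of no earlier determination of the optimal resolvability exponent of a noisy channel at all rates. Table I compares the results.

**Table I. Comparison with related work.**

| Reference | Channel | Codebooks | Result on the resolvability penalty |
|---|---|---|---|
| [8] | AWGN, covert regime | Random | Upper bound |
| [12]–[14] | DMC | Random | Exact ensemble exponents |
| [16] | DMC | Arbitrary | Bounds on the error exponent of noisy channels |
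| This work | AWGN, vanishing SNR | Arbitrary | Optimal exponents for every fixed $r>1$ |

Section II gives the model and the main results. Section III develops the achievability and converse bounds, and Section IV evaluates them. Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. We write $W,W'$ for standard normal vectors and

$$\ell_x(z)=\exp\big(\langle x,z\rangle-\|x\|^2/2\big)$$

for the density of $x+W$ with respect to the law of $W$. The KL divergence is $\mathbb D$ and the total variation distance is $\mathbb V$. The Hellinger distance $\mathbb H$ is defined by $\mathbb H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. These satisfy

$$\mathbb V\le\mathbb H,\qquad \mathbb H^2\le2\mathbb V,\qquad \mathbb H^2\le\mathbb D. \tag{1}$$

Tensors carry the Euclidean inner product, so $\langle x^{\otimes k},y^{\otimes k}\rangle=\langle x,y\rangle^k$. We use four known facts.

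**(F1)** If $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^n$, then $\mathbb P(\omega\ge t)\le e^{-nt^2/2}$ for $t\ge0$ [18]. For even $k$,
$$\mathbb E\,\omega^k=\frac{(k-1)!!}{n(n+2)\cdots(n+k-2)}\le(k/n)^{k/2}.$$

**(F2)** If $q$ is a polynomial of degree at most $k$ and $p\ge2$, then $\|q(W)\|_{L^p}\le(p-1)^{k/2}\|q(W)\|_{L^2}$ (hypercontractivity [19, Ch. 5]).

**(F3)** Independent centered random variables satisfy $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for $1\le p\le2$ [20].

**(F4)** If $A,B$ are closed convex sets symmetric about the origin, then $\mathbb P(W\in A\cap B)\ge\mathbb P(W\in A)\,\mathbb P(W\in B)$ (the Gaussian correlation inequality [21]).

### B. The Channel Model

As in [8], an input $x\in\mathbb R^n$ produces $Y\sim\mathcal N(x,\mathbf I_n)$ at Bob and $Z\sim\mathcal N(x,\sigma^2\mathbf I_n)$ at Willie. The constant $\sigma>0$ is fixed. When Alice is silent, Willie's observation has law $Q_0=\mathcal N(0,\sigma^2\mathbf I_n)$. A Gaussian input of power $\Psi(n)$ gives him

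$$Q_1=\mathcal N\big(0,(\sigma^2+\Psi(n))\mathbf I_n\big).$$

### C. Definitions of Codes

**Definition 1.** A *codebook of size $N$* is a probability measure $\mu=\sum_{j=1}^Np_j\delta_{x_j}$ on $\mathbb R^n$. It is *uniform* if every $p_j$ equals $1/N$. Its output law at Willie is $Q_\mu$. Applying a uniformly random orthogonal transformation to the input gives a law $\bar\mu$, whose output law is $\bar Q_\mu$.

**Definition 2.** An $(M,K,n,\epsilon)$ code assigns a codeword $x_{sw}\in\mathbb R^n$ to every key $s\le K$ and message $w\le M$. Bob knows $s$ and must recover $w$ with error probability at most $\epsilon$ for every pair $(s,w)$. The code is *$\delta$-covert* if its uniform codebook $\mu$ of size $MK$ satisfies $\mathbb D(Q_\mu\|Q_0)\le\delta$.

This is the model of [8]. In particular, the encoder is deterministic and Willie knows the code. By Lemma 1 below,

$$\mathbb D(Q_\mu\|Q_0)=\underbrace{\mathbb D(\bar Q_\mu\|Q_0)}_{\text{power cost}}+\underbrace{\mathbb D(Q_\mu\|\bar Q_\mu)}_{\text{resolvability penalty}}. \tag{2}$$

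The first term is the divergence available from $\|Z\|^2$ alone. The second is what Willie gains by knowing the codewords.

### D. Main Results and Outline of the Proof

For $r>1$, define

$$F_D(r)=\max_{0\le\theta\le1}\theta(r-1-\theta)=\begin{cases}(r-1)^2/4,&r\le3,\\ r-2,&r\ge3,\end{cases} \tag{3}$$

$$F_V(r)=\max_{0\le\theta\le1}\frac{\theta(r-1-\theta)}{1+\theta}=\begin{cases}(\sqrt r-1)^2,&r\le4,\\ (r-2)/2,&r\ge4.\end{cases} \tag{4}$$

**Theorem 1.** *Let $\Psi(n)\to0$ and $n\Psi(n)/\log n\to\infty$. Put $I_n=n\Psi(n)/(2\sigma^2)$, and suppose that $(\log N_n)/I_n\to r\in(1,\infty)$. With the infima taken over all codebooks of size $N_n$ in $\mathbb R^n$,*

$$\lim_{n\to\infty}-\frac1{I_n}\log\inf_\mu\mathbb D(Q_\mu\|Q_1)=F_D(r),$$

$$\lim_{n\to\infty}-\frac1{I_n}\log\inf_\mu\mathbb V(Q_\mu,Q_1)=F_V(r).$$

*A single sequence of uniform codebooks attains both exponents.*

**Remark 1.** The proof works along any subsequence of blocklengths. A diagonal argument therefore gives a statement at fixed power. If $n\to\infty$ first and $\Psi\to0$ afterwards, with $r$ fixed, the upper and lower limits of the normalized exponents converge to (3) and (4). We do not claim that random coding is exactly optimal at any fixed $\Psi>0$.

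**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $\kappa\ge0$ with $r:=\sigma^2(1+\kappa)>1$. Let $m=\log M_n$ satisfy $m\to\infty$ and $m/n\to0$.*

*(a) Every sequence of $(M_n,K_n,n,\epsilon)$ codes with $\log K_n\le(\kappa+o(1))m$ satisfies*

$$\mathbb D(\bar Q_\mu\|Q_0)\ge(1+o(1))\frac{m^2}{\sigma^4n}, \tag{5}$$

$$\mathbb D(Q_\mu\|\bar Q_\mu)\ge e^{-(F_D(r)+o(1))m/\sigma^2},\qquad \mathbb V(Q_\mu,\bar Q_\mu)\ge e^{-(F_V(r)+o(1))m/\sigma^2}. \tag{6}$$

*(b) If $\log K_n=(\kappa+o(1))m$, some sequence of codes with vanishing maximal error probability satisfies (5) and (6) with equality.*

**Corollary 1.** *Fix $\epsilon\in(0,1)$. Suppose that $m=\log M_n\to\infty$, that $\log(1/\delta_n)/m\to\lambda\in(0,\infty)$, and that $\limsup m^2/(\sigma^4n\delta_n)<1$. The least number $K_n^*$ of keys in a $\delta_n$-covert $(M_n,K,n,\epsilon)$ code satisfies*

$$\lim_{n\to\infty}\frac{\log K_n^*}{m}=\begin{cases}\big[\sigma^{-2}-1+2\sqrt\lambda/\sigma\big]^+,&\lambda\le\sigma^{-2},\\[2pt] \big[2\sigma^{-2}-1+\lambda\big]^+,&\lambda\ge\sigma^{-2}.\end{cases} \tag{7}$$

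For the next result, call a signaling scheme *at least as detectable* as another if Willie's best detection probability against it is no smaller, at every false-alarm probability. Each scheme is tested against pure noise in its own dimension. This ordering implies the same ordering of every $f$-divergence from the noise law, including $\mathbb D$ and $\mathbb V$.

**Theorem 3.** *Let $n,N\ge1$.*

*(a) Let $\mu_1,\dots,\mu_N$ be arbitrary input distributions on $\mathbb R^n$, and let an index $j$ be drawn with probability $p_j$. Sending $X\sim\mu_j$ is at least as detectable as sending $\pm X$, with an independent uniform sign, in the $j$th of $N$ otherwise silent blocks of length $n$.*

*(b) Every codebook of size $N$ whose words have energy at least $E>0$ is at least as detectable as the uniform biorthogonal codebook $\{\pm\sqrt E\,e_1,\dots,\pm\sqrt E\,e_N\}\subset\mathbb R^N$. The same holds for codebooks of size $2N$ that satisfy this energy bound and are invariant under $x\mapsto-x$.*

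*Achievability.* We use independent Gaussian codewords. At vanishing SNR they are all nearly orthogonal, so the maximal error probability is small without expurgation.

*Converse.* Willie splits his observation into a strong and a weak copy. From the strong copy he computes the $k$th posterior moment tensor of the codeword. He then tests this tensor against the weak copy with a polynomial of degree $k$.

For codewords of energy about $E$, we choose an even $k$ with

$$k\ll E\ll k\log(n/k). \tag{8}$$

The first inequality makes every factor of the form $(\text{constant})^k$ negligible. The second makes the moment tensor of a spherically symmetric input negligible. Both can hold because $E/n\to0$.

It remains to bound the moment tensor of a finite codebook from below. Fix the transmitted word. Words correlated with it can only increase the norm of the tensor. Words nearly orthogonal to it behave almost as they would under pure noise. This dichotomy needs no assumption on the geometry of the code.

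The use of even tensor powers comes from Welch's bound on signal correlations [22], and splitting a Gaussian observation is a standard device in statistics. Theorem 3 combines (F4) with the known principle that positive dependence increases a sum in convex order [23].

### E. Related Distributions

The law $\bar Q_\mu$ is, up to a factor of two, the spherically symmetric law nearest to $Q_\mu$.

**Lemma 1.** *For $Q\in\{Q_0,Q_1\}$,*
$$\mathbb D(Q_\mu\|Q)=\mathbb D(Q_\mu\|\bar Q_\mu)+\mathbb D(\bar Q_\mu\|Q).$$
*For every spherically symmetric $Q$, we have $\mathbb V(Q_\mu,\bar Q_\mu)\le2\mathbb V(Q_\mu,Q)$ and $\mathbb H(Q_\mu,\bar Q_\mu)\le2\mathbb H(Q_\mu,Q)$.*

*Proof.* The function $\log(d\bar Q_\mu/dQ)$ depends only on $\|z\|$, so it has the same mean under $Q_\mu$ and $\bar Q_\mu$. This gives the identity. A random orthogonal transformation maps $Q_\mu$ to $\bar Q_\mu$ and preserves $Q$. Data processing and the triangle inequality give the two bounds. ∎

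## III. Resolvability Analysis of Low-Power Codebooks

### A. Random Coding and Achievability Bound

The first lemma evaluates the usual random-coding bounds [11], [14] at vanishing SNR.

**Lemma 2.** *Let $\Psi(n)\to0$, $I_n=n\Psi(n)/(2\sigma^2)\to\infty$ and $(\log N_n)/I_n\to r\in(1,\infty)$. Fix $\tau\in(0,1)$. For large $n$ there is a uniform codebook of size $N_n$ with*

$$\mathbb D(Q_\mu\|Q_1)\le e^{-(F_D(r)+o(1))I_n},\qquad \mathbb V(Q_\mu,Q_1)\le e^{-(F_V(r)+o(1))I_n}, \tag{9}$$

*whose words satisfy, for all $i\ne j$,*

$$\Big|\frac{\|x_j\|^2}{n\Psi(n)}-1\Big|\le\tau,\qquad |\langle x_i,x_j\rangle|\le\tau\|x_i\|\|x_j\|. \tag{10}$$

The proof is in Appendix A.

### B. Converse Bound

In this subsection and Appendices B–E we rescale so that $\sigma=1$. We fix $r>1$ and consider codebooks of size $N=N_n$, with $E=E_n$ satisfying

$$E\to\infty,\qquad E/n\to0,\qquad \log N\le(r+o(1))I,\qquad I:=E/2. \tag{11}$$

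Put $\Lambda=100r$. All statements are for sufficiently large $n$, and the error terms do not depend on the codebook.

We first show that very energetic codewords must be rare.

**Lemma 3.** *Let $Q$ be spherically symmetric and let $h=\mu(\|x\|^2>\Lambda E)$. Then*
$$h\le2\mathbb V(Q_\mu,Q)+2e^{-rE},\qquad h\le4\mathbb H^2(Q_\mu,Q)+4e^{-rE}.$$

The proof is in Appendix B. The lemma will allow us to restrict attention to codebooks with

$$\|x_j\|^2\le\Lambda E\ \text{ for all }j,\qquad \mu(\|x\|^2\ge E)\ge\tfrac14. \tag{12}$$

Fix $\eta\in(0,1)$, and set

$$\rho=\sqrt{1-\eta^2},\qquad k=2\Big\lceil E/\sqrt{\log(n/E)}\Big\rceil .$$

This $k$ satisfies (8). For $u\in\mathbb R^n$, define

$$A_j(u)=p_j\,\ell_{\rho x_j}(u),\qquad L(u)=\sum_jA_j(u),\qquad T(u)=\sum_jA_j(u)\frac{x_j^{\otimes k}}{(\Lambda E)^{k/2}}.$$

Under (12), $\|T\|\le L$. The ratio $T/L$ is the normalized posterior moment tensor given $\rho X+W=u$. We measure its size by

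$$J_1=\mathbb E\|T(W)\|,\qquad J_2=\mathbb E\,\frac{\|T(W)\|^2}{L(W)}.$$

The next lemma shows that both quantities are small if the output is nearly spherically symmetric.

**Lemma 4.** *Assume (12). For $d\ge2$, let $B_d=(2d)^{k/2}e^{\eta^2\Lambda E}$, and let $\zeta=e^{\Lambda E/2}(k/n)^{k/4}$. Then $(\log\zeta)/E\to-\infty$, and*

$$J_1\le\zeta+2B_d\,\mathbb V(Q_\mu,\bar Q_\mu)^{1-1/d}, \tag{13}$$

$$J_2\le2\zeta+7B_2^2\,\mathbb H^2(Q_\mu,\bar Q_\mu). \tag{14}$$

The proof is in Appendix C. The following lemma shows that they cannot be too small for a codebook of size $N$.

**Lemma 5.** *Assume (12), fix $\theta\in(0,1]$, and put $b=r-\rho^2(1+2\theta)$. Then*

$$J_1\ge\exp\Big(-\Big[\max\Big\{\theta^2,\frac{\theta^2+b}{2}\Big\}+o(1)\Big]I\Big), \tag{15}$$

$$J_2\ge\exp\Big(-\big[\theta^2+[b]^++o(1)\big]I\Big). \tag{16}$$

The proof is in Appendix D. Together these lemmas give a converse against every spherically symmetric target.

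**Theorem 4.** *Assume (11), and suppose that $\mu(\|x\|^2\ge E)\ge1/2$. For every spherically symmetric law $Q$ on $\mathbb R^n$,*

$$\mathbb D(Q_\mu\|Q)\ge\mathbb H^2(Q_\mu,Q)\ge e^{-(F_D(r)+o(1))I},\qquad \mathbb V(Q_\mu,Q)\ge e^{-(F_V(r)+o(1))I}.$$

The proof is in Appendix E. Theorem 1, Theorem 2 and Corollary 1 are derived in Appendices F–H. Theorem 3 is proved independently in Appendix I.

**Remark 2.** Theorem 4 allows $Q$ to be any mixture of white Gaussian laws with different variances. The resolvability penalty therefore cannot be removed by changing or randomizing the power of the target.

## IV. Numerical Results and Discussion

The tables evaluate the limiting formulas. They are not finite-blocklength bounds.

### A. Exponents and the Critical Rate

Take $\sigma=1$ and codewords of energy $E$. Consider the test that raises an alarm when the projection of $Z$ on some codeword direction exceeds $(1+\theta)\sqrt E$. To exponential order, its detection probability is at least $e^{-\theta^2I}$. The union bound on its false-alarm probability is $e^{(r-(1+\theta)^2)I}$. The first quantity dominates when $1+2\theta>r$, so this argument bounds both exponents by $(r-1)^2/4$.

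**Table II. Exponents in units of $I$.**

| $r$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Union-bound converse | 0.25 | 1 | 2.25 | 6.25 | 20.25 |
| $F_D(r)$ | 0.25 | 1 | 2 | 4 | 8 |
| $F_V(r)$ | 0.172 | 0.536 | 1 | 2 | 4 |

The elementary bound is tight for KL divergence up to $r=3$. It is loose beyond that rate, and it is loose for total variation at every $r>1$. Lemmas 4 and 5 are needed in these ranges.

### B. Noise-Dependent Secret-Key Scaling

Corollary 1 applies, for example, to messages of $c\log n$ nats with $\delta_n=n^{-a}$ and $0<a<1$. In that case $\lambda=a/c$.

**Table III. Minimum key nats per message nat, from (7).**

| | $\sigma^2=0.5$ | $\sigma^2=1$ | $\sigma^2=2$ | $\sigma^2=4$ |
|---|---|---|---|---|
| $\lambda=0.25$ | 2.414 | 1 | 0.207 | 0 |
| $\lambda=1$ | 3.828 | 2 | 1 | 0.5 |
| $\lambda=4$ | 7 | 5 | 4 | 3.5 |

As $\lambda\to0$, (7) tends to $[\sigma^{-2}-1]^+$. This is the key-to-message ratio obtained in [8] as the truncation parameter there tends to one. Once $\lambda\ge\sigma^{-2}$ and a key is needed, each further halving of $\delta$ costs one key bit, to first order.

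For $\lambda\ge1$, a key is needed however noisy Willie is. This conclusion depends on the encoder being deterministic. If $\sigma>1$ and Alice has private randomness, she can pad the message, at the price of more energy and a longer block.

## V. Conclusion

At vanishing SNR on the AWGN channel, with mutual information growing faster than $\log n$, random Gaussian codebooks have the best possible KL and total variation resolvability exponents at every fixed rate ratio $r>1$. For deterministic covert codes, the same converse determines the first-order key length needed for exponentially small detectability, when the block is long enough to hide the energy. With enough dimensions, biorthogonal signals are optimal at every false-alarm probability, up to one bit of codebook size.

Two questions are left open. The first is the optimal high-rate exponent at fixed SNR, where no degree satisfies (8). The second is whether the factor of two in Theorem 3(b) can be removed by using the regular simplex as the comparison codebook.

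## Appendix

### A. Proof of Lemma 2

Draw $X_1,\dots,X_N$ independently from $\mathcal N(0,\Psi(n)\mathbf I_n)$. Let $\imath(x;z)$ be the log-density of $\mathcal N(x,\sigma^2\mathbf I_n)$ with respect to $Q_1$, and put $P=\Psi(n)/\sigma^2$. For a Gaussian input $X$ with output $Z$, and for $\theta\in(0,1]$, Gaussian integration gives

$$\mathbb E\,e^{\theta\imath(X;Z)}=(1+P)^{n\theta/2}\Big(1-\frac{\theta^2P}{1+P}\Big)^{-n/2}=e^{(\theta+\theta^2+o(1))I_n}. \tag{17}$$

Apply Jensen's inequality to the $N-1$ words that were not sent, and then use $\log(1+y)\le y^\theta/\theta$. This yields

$$\mathbb E\,\mathbb D(Q_\mu\|Q_1)\le\mathbb E\log\Big(1+\frac{e^{\imath(X;Z)}}N\Big)\le\frac{\mathbb E\,e^{\theta\imath(X;Z)}}{\theta N^\theta}.$$

Next let $Z'\sim Q_1$ be independent of the codebook. Given $Z'$, the variables $\xi_j=e^{\imath(X_j;Z')}-1$ are independent and centered. Also $\mathbb E|\xi_j|^{1+\theta}\le1+\mathbb E\,e^{\theta\imath(X;Z)}\le2\,\mathbb E\,e^{\theta\imath(X;Z)}$. By (F3),

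$$2\,\mathbb E\,\mathbb V(Q_\mu,Q_1)=\mathbb E\Big|\frac1N\sum_j\xi_j\Big|\le\Big(\frac{4\,\mathbb E\,e^{\theta\imath(X;Z)}}{N^\theta}\Big)^{1/(1+\theta)}.$$

Insert (17) and optimize $\theta$ in each bound. By Markov's inequality, with probability at least $1/3$ both quantities are at most three times their means, which gives (9).

By the chi-square tail bound and (F1), condition (10) fails with probability at most $4N^2e^{-cn}$ for some $c=c(\tau)>0$. This tends to zero because $\log N=o(n)$. ∎

### B. Proof of Lemma 3

Let $t=2\sqrt{rE/n}$. Let $\mathcal E$ be the set of $z\ne0$ such that $\langle z,x_j\rangle\ge t\|z\|\|x_j\|$ for some nonzero codeword $x_j$. By (F1) and $N\le e^{rE}$,

$$Q(\mathcal E)\le Ne^{-2rE}\le e^{-rE}.$$

Suppose that a word $x_j$ of norm $a>\sqrt{\Lambda E}$ is sent. With probability at least $1/2$, both $\langle Z,x_j\rangle/a\ge a/2$ and $\|Z\|\le a+2\sqrt n$ hold. On that event, since $E/n\to0$,

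$$\frac{\langle Z,x_j\rangle}{\|Z\|\,a}\ge\frac a{2a+4\sqrt n}\ge\frac{\sqrt{\Lambda E}}{5\sqrt n}=t.$$

Hence $Q_\mu(\mathcal E)\ge h/2$. The two claims now follow from

$$Q_\mu(\mathcal E)\le Q(\mathcal E)+\mathbb V(Q_\mu,Q),\qquad Q_\mu(\mathcal E)\le2Q(\mathcal E)+2\mathbb H^2(Q_\mu,Q).\qquad∎$$

### C. Proof of Lemma 4

Since $2E/\sqrt{\log(n/E)}\le k\le E$, we have $2\log\zeta\le\Lambda E-E\sqrt{\log(n/E)}$. This proves the first claim.

*1) Splitting the observation.* With $W'$ independent of the input and of $Z$, set

$$U_1=\rho Z+\eta W',\qquad U_2=\eta Z-\rho W'.$$

Given the input $x$, these vectors are independent and normal, with identity covariance and means $\rho x$ and $\eta x$. Let $P$ and $\bar P$ be their joint laws under the inputs $\mu$ and $\bar\mu$. The map $(Z,W')\mapsto(U_1,U_2)$ is invertible. Hence the distances between $P$ and $\bar P$ equal those between $Q_\mu$ and $\bar Q_\mu$. We abbreviate them to $\mathbb V$ and $\mathbb H$.

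*2) The test statistic.* For a symmetric $k$-tensor $\Theta$, let $q_\Theta$ be the associated normalized Hermite polynomial [19, Chs. 3–4]. It is linear in $\Theta$, and $q_{v^{\otimes k}}(y)=\mathrm{He}_k(\langle v,y\rangle)/\sqrt{k!}$ for unit vectors $v$. It satisfies

$$\mathbb E\,q_\Theta(W)^2=\|\Theta\|^2,\qquad \mathbb E\,q_\Theta(y+W)=\frac{\langle\Theta,y^{\otimes k}\rangle}{\sqrt{k!}}. \tag{18}$$

If $\|x\|^2\le\Lambda E$, then Cauchy–Schwarz, (F2) and $\mathbb E\,\ell_{\eta x}(W)^2=e^{\eta^2\|x\|^2}$ give

$$\big(\mathbb E|q_\Theta(\eta x+W)|^d\big)^{1/d}\le\|q_\Theta(W)\|_{L^{2d}}\;e^{\eta^2\|x\|^2/(2d)}\le B_d\|\Theta\|. \tag{19}$$

Now let $\Theta(u)$ be a measurable symmetric-tensor-valued function with $\|\Theta(u)\|\le1$. Define the statistic $S=q_{\Theta(U_1)}(U_2)$.

*3) Its means.* Define $\bar T$ in the same way as $T$, with $\bar\mu$ in place of $\mu$. By (18),

$$\mathbb E_PS=c\,\mathbb E\langle\Theta(W),T(W)\rangle,\qquad \mathbb E_{\bar P}S=c\,\mathbb E\langle\Theta(W),\bar T(W)\rangle,$$

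where $c=(\eta^2\Lambda E)^{k/2}/\sqrt{k!}$. Since $k=o(E)$, we have $c\ge1$.

For independent $X,X'\sim\bar\mu$, (F1) gives

$$\mathbb E\|\bar T(W)\|^2=\mathbb E\Big[e^{\rho^2\langle X,X'\rangle}\Big(\frac{\langle X,X'\rangle}{\Lambda E}\Big)^k\Big]\le e^{\Lambda E}(k/n)^{k/2}=\zeta^2.$$

Consequently,

$$\mathbb E\langle\Theta(W),T(W)\rangle\le\zeta+|\mathbb E_PS-\mathbb E_{\bar P}S|. \tag{20}$$

*4) Total variation.* Take $\Theta=T/\|T\|$. The tensor $T$ never vanishes, because $k$ is even and some nonzero word has positive probability. The left side of (20) is then $J_1$. Conditioning on the input and on $U_1$, (19) bounds the $d$th moment of $|S|$ by $B_d^d$ under both $P$ and $\bar P$. Hölder's inequality gives

$$|\mathbb E_PS-\mathbb E_{\bar P}S|\le(2\mathbb V)^{1-1/d}\big(\mathbb E_P|S|^d+\mathbb E_{\bar P}|S|^d\big)^{1/d}\le2B_d\mathbb V^{1-1/d}.$$

This proves (13).

*5) Hellinger distance.* Take $\Theta=T/L$. The left side of (20) is $J_2$. Under $P$, the vector $U_1$ has density $L$ with respect to the standard normal law, so $\mathbb E_P\|\Theta(U_1)\|^2=J_2$. From $d\bar P\le2\,dP+2(\sqrt{dP}-\sqrt{d\bar P})^2$ and $\|\Theta\|\le1$, we get

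$$\mathbb E_{\bar P}\|\Theta(U_1)\|^2\le2J_2+2\mathbb H^2.$$

Cauchy–Schwarz and (19) now yield

$$\begin{aligned}|\mathbb E_PS-\mathbb E_{\bar P}S|&\le\mathbb H\,\big(2\mathbb E_PS^2+2\mathbb E_{\bar P}S^2\big)^{1/2}\\&\le B_2\mathbb H\,\big(6J_2+4\mathbb H^2\big)^{1/2}\\&\le\tfrac1{12}\big(6J_2+4\mathbb H^2\big)+3B_2^2\mathbb H^2.\end{aligned}$$

Substituting into (20) and using $B_2\ge1$ proves (14). ∎

### D. Proof of Lemma 5

We treat both quantities together. Let $R(u)$ be either $\|T(u)\|$ or $L(u)$, and put

$$J=\mathbb E\,\frac{\|T(W)\|^2}{R(W)},\qquad \nu=\mathbb E\,R(W).$$

In the first case $J=\nu=J_1$. In the second, $J=J_2$ and $\nu=1$.

*1) Correlated words.* Let $\mathcal G$ be the set of indices $i$ with $\|x_i\|^2\ge E$ and $p_i\ge1/(8N)$. By (12), $\sum_{i\in\mathcal G}p_i\ge1/8$.

Fix $\tau\in(0,1)$. For $i\in\mathcal G$, call $j$ *near* if $|\langle x_i,x_j\rangle|\ge\tau E$, and *far* otherwise. Let $D_i(u)$ be the sum of $A_j(u)$ over the near indices. Since $i$ itself is near, $D_i\ge A_i$.

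Because $k$ is even, every term of

$$\|T\|^2=\sum_{i,j}A_iA_j\Big(\frac{\langle x_i,x_j\rangle}{\Lambda E}\Big)^k \tag{21}$$

is nonnegative. Thus $\|T\|^2\ge(\tau/\Lambda)^k\sum_{i\in\mathcal G}A_iD_i$. A change of measure gives

$$J\ge(\tau/\Lambda)^k\sum_{i\in\mathcal G}p_i\,\mathbb E\,\frac{D_i(\rho x_i+W)}{R(\rho x_i+W)}. \tag{22}$$

*2) Resampling one direction.* Fix $i\in\mathcal G$. Put $v=x_i/\|x_i\|$, $\xi=\langle W,v\rangle$ and $U=\rho x_i+W$. Let $\xi'$ be an independent standard normal variable, and set $\widetilde W=W+(\xi'-\xi)v$. Then $\widetilde W$ is standard normal, the pair $(\widetilde W,\xi')$ is independent of $\xi$, and

$$U=\widetilde W+(\rho\|x_i\|+\xi-\xi')\,v.$$

Consider the event

$$\mathcal F=\big\{\theta\rho\sqrt E\le\xi\le\theta\rho\sqrt E+1\big\}\cap\big\{|\xi'|\le2,\ R(\widetilde W)\le2\nu\big\}.$$

Its two parts are independent. The second has probability at least $0.4$ by Markov's inequality. Therefore $\mathbb P(\mathcal F)\ge e^{-(\theta^2+o(1))I}$.

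*3) Nearly orthogonal words.* On $\mathcal F$ we have $|\xi-\xi'|\le2\sqrt E\le2\|x_i\|$. A far word satisfies $|\langle x_j,v\rangle|<\tau E/\|x_i\|$, and so

$$A_j(U)\le e^{3\tau E}A_j(\widetilde W).$$

It follows that, on $\mathcal F$,

$$R(U)\le D_i(U)+e^{3\tau E}R(\widetilde W)\le D_i(U)+2\nu e^{3\tau E}. \tag{23}$$

For $R=L$ this is immediate. For $R=\|T\|$, split $T(U)$ into its near and far parts. The near part has norm at most $D_i(U)$. The far part has norm at most $e^{3\tau E}\|T(\widetilde W)\|$, since the quadratic form (21) is nondecreasing in each $A_j$.

*4) The transmitted word.* On $\mathcal F$,

$$D_i(U)\ge A_i(U)=p_i\,e^{\rho^2\|x_i\|^2/2+\rho\|x_i\|\xi}\ge\frac{e^{\rho^2(1+2\theta)I}}{8N}\ge e^{-(b+o(1))I}.$$

Use this bound and (23) in (22), together with $y/(y+z)\ge\frac12\min\{1,y/z\}$. Since $(\tau/\Lambda)^k=e^{-o(I)}$, we obtain

$$J\ge e^{-(\theta^2+6\tau+o(1))I}\min\{1,\ e^{-bI}/\nu\}.$$

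The quantities $J$ and $\nu$ do not depend on $\tau$, so the term $6\tau$ can be absorbed into $o(1)$. Taking $\nu=1$ gives (16). Taking $\nu=J=J_1$ gives either $J_1\ge e^{-(\theta^2+o(1))I}$ or $J_1^2\ge e^{-(\theta^2+b+o(1))I}$, which is (15). ∎

### E. Proof of Theorem 4

First assume (12), and take $Q=\bar Q_\mu$. By Lemma 5, $\zeta$ is negligible compared with $J_1$ and $J_2$. For fixed $d$, $\log B_d=(2\eta^2\Lambda+o(1))I$. Combine Lemmas 4 and 5. Let $n\to\infty$, and then let $\eta\to0$ and $d\to\infty$. For every $\theta\in(0,1]$ this gives

$$\limsup-\frac1I\log\mathbb H^2(Q_\mu,\bar Q_\mu)\le\theta^2+[r-1-2\theta]^+,$$

$$\limsup-\frac1I\log\mathbb V(Q_\mu,\bar Q_\mu)\le\max\Big\{\theta^2,\frac{\theta^2+r-1-2\theta}2\Big\}.$$

At $\theta=\min\{1,(r-1)/2\}$ the first bound equals $F_D(r)$. At $\theta=\min\{1,\sqrt r-1\}$ the second equals $F_V(r)$.

Now take general $\mu$ and $Q$, and let $h$ be as in Lemma 3. If $h>1/4$, that lemma bounds both distances below by a positive constant, and we are done.

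Otherwise, let $\mu'$ be $\mu$ conditioned on $\|x\|^2\le\Lambda E$. It satisfies (12). Moreover, $\mathbb V(Q_\mu,Q_{\mu'})\le h$ and $\mathbb H^2(Q_\mu,Q_{\mu'})\le2h$. Lemmas 1 and 3 and the triangle inequality give

$$\mathbb V(Q_{\mu'},\bar Q_{\mu'})\le6\,\mathbb V(Q_\mu,Q)+4e^{-2rI},$$

$$\mathbb H^2(Q_{\mu'},\bar Q_{\mu'})\le72\,\mathbb H^2(Q_\mu,Q)+64e^{-2rI}.$$

Apply the first part to $\mu'$. The additive terms are negligible because $F_V(r)\le F_D(r)<r$. ∎

### F. Proof of Theorem 1

Lemma 2 gives achievability. For the converse, rescale to $\sigma=1$ and put $E=2I_n$. Suppose that one of the two exponents is strictly exceeded along a subsequence. By (1), along that subsequence $\mathbb V(Q_\mu,Q_1)\le e^{-cE}$ for some $c>0$. Define $h$ and $\mu'$ as in Appendix E. Lemma 3 gives $h\to0$ and $\mathbb V(Q_{\mu'},Q_1)\le e^{-c'E}$ for some $c'>0$.

Let $\Gamma=\|Z\|^2-n$. For any input $X$ with a finite fourth moment,

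$$\mathbb E\,\Gamma=\mathbb E\|X\|^2,\qquad \mathbb E\,\Gamma^2=2n+4\,\mathbb E\|X\|^2+\mathbb E\|X\|^4.$$

Under both $Q_{\mu'}$ and $Q_1$ we have $\mathbb E\,\Gamma^4=O(n^4)$. By Cauchy–Schwarz, the first two moments of $\Gamma$ under these laws differ by $O(n^2e^{-c'E/2})$. This is $o(1)$ because $E/\log n\to\infty$. Comparing with the Gaussian input gives

$$\mathbb E_{\mu'}\|X\|^2=E+o(1),\qquad \mathbb E_{\mu'}\|X\|^4=(1+2/n)E^2+o(1).$$

Hence $\|X\|^2/E\to1$ in probability under $\mu'$, and therefore also under $\mu$.

For any $\gamma\in(0,1)$, Theorem 4 now applies with energy $(1-\gamma)E$ and ratio $r/(1-\gamma)$. It bounds the exponent in question by $(1-\gamma)F(r/(1-\gamma))$, where $F$ is $F_D$ or $F_V$. Letting $\gamma\to0$ gives a contradiction. ∎

### G. Proof of Theorem 2

*(a)* For each key, Bob's decoding regions are disjoint. At most $M/m$ of them can have probability greater than $m/M$ under pure noise. For every other codeword $x$, the Neyman–Pearson lemma gives

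$$1-\epsilon\le\Phi\big(\|x\|+\Phi^{-1}(m/M)\big).$$

Thus a fraction at least $1-1/m$ of the codewords have energy at least $(2-o(1))m$. After division by $\sigma$, Theorem 4 applies with $I=(1-o(1))m/\sigma^2$, $N=MK$ and $Q=\bar Q_\mu$. This gives (6).

Let $y=\mathbb E_\mu\|X\|^2/(n\sigma^2)$, so that $y\ge(2-o(1))m/(n\sigma^2)$. The Gaussian law maximizes entropy for a given second moment. As in [3], [8], this implies

$$\mathbb D(\bar Q_\mu\|Q_0)\ge\tfrac n2\big(y-\log(1+y)\big).$$

The right side increases with $y$ and is asymptotic to $ny^2/4$ as $y\to0$. This gives (5).

*(b)* Fix $\gamma>0$ with $r/(1+\gamma)>1$, and let $n\Psi(n)=2(1+\gamma)m$. Take the codebook of Lemma 2 with $N=MK$ and a small $\tau\le\gamma$. Divide it arbitrarily into $K$ subcodes of size $M$.

Given the key $s$, Bob outputs the unique $w$, if there is one, with

$$\langle Y,x_{sw}\rangle/\|x_{sw}\|>t:=\sqrt{(2+\gamma)m}.$$

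By (10), the error probability for a transmitted word $x$ is at most

$$\Phi(t-\|x\|)+M\,\Phi(\tau\|x\|-t).$$

If $\tau$ is small enough in terms of $\gamma$, then $\|x\|-t\to\infty$ and $t-\tau\|x\|\ge\sqrt{(2+\gamma/2)m}$, uniformly over the codebook. The maximal error probability therefore vanishes.

Lemma 1 and (9) bound the two quantities in (6) from above, with $F(r)$ replaced by $(1+\gamma)F(r/(1+\gamma))$.

It remains to bound the power cost. The uniform law on a sphere of squared radius $n\sigma^2P$ is a mixture of rotations of the uniform law on $\{\pm\sigma\sqrt P\}^n$. By convexity, its output divergence from $Q_0$ is at most

$$n\big[\mathbb E\log\cosh(P+\sqrt P\,\xi)-P/2\big]=n\big[P^2/4+O(P^3)\big],$$

where $\xi$ is standard normal. By (10), $\bar\mu$ is a mixture of such spheres with $P\le2(1+\gamma)^2m/(n\sigma^2)$. Hence

$$\mathbb D(\bar Q_\mu\|Q_0)\le\big((1+\gamma)^4+o(1)\big)\frac{m^2}{\sigma^4n}.$$

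Letting $\gamma\to0$ sufficiently slowly with $n$ completes the proof. ∎

### H. Proof of Corollary 1

The assumptions imply $m/n\to0$. Let $r_\lambda>1$ solve $F_D(r_\lambda)=\sigma^2\lambda$. Then $r_\lambda=1+2\sigma\sqrt\lambda$ if $\sigma^2\lambda\le1$, and $r_\lambda=2+\sigma^2\lambda$ otherwise. The right side of (7) is $\kappa^*=[r_\lambda/\sigma^2-1]^+$.

If $\kappa>\kappa^*$, the codes of Theorem 2(b) have resolvability penalty $o(\delta_n)$. Their power cost is eventually at most $(1-c)\delta_n$ for some $c>0$. By (2), they are $\delta_n$-covert for large $n$.

If $\kappa^*>0$, take $\kappa\in[0,\kappa^*)$ close enough to $\kappa^*$ that $\sigma^2(1+\kappa)>1$. By Theorem 2(a), for large $n$ every code with $\log K\le\kappa m$ has resolvability penalty greater than $\delta_n$. ∎

### I. Proof of Theorem 3

Rescale to $\sigma=1$.

*(a)* Let $L_j(z)=\int\ell_x(z)\,d\mu_j(x)$. This function is convex, and it is finite because $\ell_x(z)\le e^{\|z\|^2/2}$. Define the even convex functions

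$$g_j(z)=\tfrac12p_j\big(L_j(z)+L_j(-z)\big).$$

Under pure noise, the likelihood ratios of the two schemes are distributed as

$$\mathcal L=\sum_jp_jL_j(W),\qquad \mathcal L^\perp=\sum_jg_j(W_j),$$

where $W_1,\dots,W_N$ are independent copies of $W$. We claim that

$$\mathbb E[c-\mathcal L]^+\ge\mathbb E[c-\mathcal L^\perp]^+\quad\text{for all }c\ge0. \tag{24}$$

Since $W$ and $-W$ have the same law, convexity gives $\mathbb E[c-\mathcal L]^+\ge\mathbb E[c-\sum_jg_j(W)]^+$. For nonnegative random variables $A,B$ and any real $c$,

$$\mathbb E[c-A-B]^+=\int_{\mathbb R}\mathbb P(A\le t,\ B\le c-t)\,dt.$$

Take $A=g_1(W)$ and $B=\sum_{j\ge2}g_j(W)$. The two events in the integrand correspond to symmetric closed convex sets. By (F4), the integral does not increase when $g_1(W)$ is replaced by the independent variable $g_1(W_1)$. Now condition on $W_1$, absorb $g_1(W_1)$ into $c$, and repeat with $g_2,g_3,\dots$. This proves (24).

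By the Neyman–Pearson lemma, the best detection probability at false-alarm level $\alpha$ is

$$\inf_{c\ge0}\big\{c\alpha+\mathbb E[\mathcal L-c]^+\big\}=\inf_{c\ge0}\big\{c\alpha+1-c+\mathbb E[c-\mathcal L]^+\big\}.$$

Hence (24) proves (a). Since both likelihood ratios have mean one, (24) is also their convex ordering, which orders all $f$-divergences.

*(b)* Apply (a) with $\mu_j=\delta_{x_j}$. For a symmetric codebook of size $2N$, take $\mu_j=\frac12(\delta_{x_j}+\delta_{-x_j})$ instead. Process the output of the orthogonalized scheme in three steps:

1. Project the $j$th block on $x_j/\|x_j\|$, obtaining a scalar $y_j$.
2. Replace $y_j$ by $a_jy_j+\sqrt{1-a_j^2}\,\xi_j$, where $a_j=\sqrt E/\|x_j\|\le1$ and the $\xi_j$ are independent standard normal variables.
3. Permute the $N$ coordinates uniformly at random.

This maps pure noise to pure noise, and it maps the signal law to the output of the uniform biorthogonal codebook. Processing cannot increase detectability, which proves (b). ∎
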